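# The Least Bias of an Upper Estimate of the Optimal Value under Common Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upper value iteration procedure (UVIP) of Belomestny, Levin, Naumov and Samsonov assesses a policy through a random variable whose mean lies above the optimal value. Averaging independent runs reduces the variance of such an estimate but not its bias. We determine the least bias that any such estimate can have when, as in UVIP, each of its $n$ seeds drives the transitions from all state-action pairs. For $S$ states, $A$ actions and effective horizon $H$, the answer is $\sqrt{H^3\Lambda/n}$ up to absolute constants, where $\Lambda=\min\{\log(SA),H\log A\}$. This holds from $n=H\Lambda$ up to sample sizes superpolynomial in $\Lambda$. The lower bound allows arbitrary variance and exact knowledge of the policy's value function. Hence no bias correction can beat the order of the statistical error itself. The cause is the sharing of seeds: with independent draws for different state-action pairs, a bias of order $1/n$ is attainable.

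## 1 Introduction

To show that a policy $\pi$ is nearly optimal, one needs an upper bound on the optimal value $V^\star$. UVIP [2] builds such a bound from the policy value $V^\pi$ and a simulator. Its output overestimates $V^\star$ on average. The excess is at most a multiple of $\|V^\star-V^\pi\|$ plus a sampling term, which in the tabular case is proportional to $\sqrt{\log(SA)/M_1}$. Here $M_1$ is a number of seeds, each used at every state and action.

The variance of the output can be reduced by repeating the procedure, so the bias is what finally limits the bound. It is natural to hope for a much smaller bias, since minimax lower bounds for the estimation error do not exclude one. For instance, the larger of two Bernoulli means cannot be estimated with error below order $n^{-1/2}$, yet it can be estimated with bias of order $1/n$. We show that nothing of this kind is possible in the setting of UVIP.

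**Contributions and Organization.**

- We find the least bias of an upper estimate of $V^\star$ up to absolute constants, jointly in the number of seeds, the horizon, and the numbers of states and actions (Theorem 6.1). The guarantee of UVIP can be improved by a factor $H\sqrt{\log n}$, and its $\log(SA)$ can be capped at $H\log A$. In the range of the theorem, no further improvement is possible.
- We construct two priors on the law of a vector in $\{-1,1\}^K$ under which $n$ observations have *exactly* the same distribution, while the largest coordinate means differ by order $\sqrt{\log K/n}$ (Theorem 6.2). Thus the largest sample mean has the least worst-case bias up to a constant, already for $\log K=n^{o(1)}$.
- We show that the lower bound survives an adaptive choice of seeds and fails without common random numbers. For long horizons, its exponent nearly persists as $n\to\infty$.

Sections 2 and 3 give the model and earlier work. Section 4 defines the problem and outlines the lower bound, and Section 5 describes the estimates that attain it. The results are stated in Section 6, and Section 7 concludes. The proofs are in Appendix A.

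**Notations and definitions.** Logarithms are natural and $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ for the supremum norm and $|\cdot|_2$ for the Euclidean norm. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

## 2 Preliminary

We consider a Markov decision process (MDP) with state space $\mathsf X$, a finite action space $\mathsf A$, rewards $r^a(x)\in[0,1]$ and discount factor $\gamma$. Put $H=(1-\gamma)^{-1}$. As in [2], action $a$ in state $x$ leads to the state
$$Y^{x,a}=\psi(x,a,\xi),\qquad \xi\sim P,$$
where $\psi$ is measurable and $P$ is a law on a set $\Xi$ of *seeds*. We write $\mathrm P^aV(x)=\mathsf E\,V(Y^{x,a})$. All value functions take values in $[0,H]$, and
$$V^\star(x)=\max_a\{r^a(x)+\gamma \mathrm P^aV^\star(x)\}.$$

An *instance* consists of $\mathsf X,\mathsf A,\Xi,\psi,r$, a policy $\pi$ and a state $x_0$. The instance is known and $P$ is not. An *estimator* is an integrable, possibly randomized function of $V^\pi$ and of independent seeds $\xi_1,\dots,\xi_n\sim P$. Computation is free.

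## 3 Related Works

Upper-biased estimates in stochastic control go back to martingale duality [5, 21]; see [2, 3] for error bounds in general state spaces. In stochastic programming, the optimism of the empirical optimal value is used in the same way [17], and the jackknife has been proposed to reduce it [19]. For the maximum of several means, the bias of particular estimators is bounded in [9, 24], and local asymptotic unbiasedness is ruled out in [10].

Minimizing the bias is a problem of polynomial approximation [12], and lower bounds come from priors with matching moments [7, 15]. For the larger of two Bernoulli means, the classical theorems of Jackson and Bernstein [8] give the order $1/n$. We know of no published lower bound of larger order for the bias of an unrestricted estimator of $V^\star$.

The rate $\sqrt{H^3/n}$ for the estimation error is well known, up to logarithms. See [1, 16, 25] for a generative model and [20] for known dynamics with an unknown exogenous law. Such lower bounds constrain bias and variance together, and say nothing about the bias alone.

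The closest technical work concerns the approximate degree of Boolean functions. Bun and Thaler [6] introduced a recursion that composes a function with a gadget for OR, restricts the Hamming weight, and rewrites the input as an encoded list. It gives degree $N^{1-\delta}$ on $N$ variables. Sherstov [22] reached this exponent with formulas in disjunctive normal form (DNF) of constant width. His formulas were recently applied to embeddings of maximum inner products [11].

Our construction follows the recursion of [6], in the language of bounded indistinguishability [4]. A sharp bias bound requires three further properties at once. The recursion must lose only a constant factor in total, it must keep a constant relative gap between the two priors, and the final number of terms must be only exponential in their width.

## 4 Upper Estimates and the Main Concept of the Lower Bound

**Definition 4.1.** An estimator $U$ is a *$(\kappa,b)$-upper estimate* if, for every law $P$,
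$$V^\star(x_0)\le \mathsf E\,U\le V^\star(x_0)+\kappa\|V^\star-V^\pi\|+b. \tag{1}$$
For each instance, take the infimum of the $b$ for which such an estimator exists. The *least bias* $\mathfrak b_n(\kappa)$ is the supremum of this number over instances with at most $S$ states and $A$ actions.

The value $S=\infty$ allows any state space. The one-sided form of (1) costs little: an estimator with absolute bias at most $b$ becomes a $(0,2b)$-upper estimate after adding $b$.

Run tabular UVIP from the constant $H$ for $k$ iterations, with $M_1+M_2$ new seeds in each. The moment bound behind [2, Theorem 6.1 and Corollary 6.1] gives (1) with $\kappa\lesssim H$ and $b\lesssim\gamma^kH+H^2\sqrt{\log(SA)/M_1}$. For $k\asymp H\log n$ and $M_2\le M_1$, this reads
$$b\lesssim\sqrt{H^5\log(SA)\log n\,/\,n}. \tag{2}$$

For a lower bound on $b$, it is not enough to find two models whose samples are close in total variation. An estimator with unrestricted variance can magnify any nonzero difference. We therefore seek priors $\Pi_0,\Pi_1$ on $P$ with
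$$\int P^{\otimes n}\,\Pi_0(dP)=\int P^{\otimes n}\,\Pi_1(dP). \tag{3}$$
The construction has three steps.

1. We build two random strings whose marginals agree on every set containing less than a fixed fraction of the positions. One string nearly contains a pattern from a given family, and the other is far from all of them.
2. We turn each string into a law of seeds that depends on it quadratically. A pattern occupying a fraction $\alpha$ of the string produces a coordinate mean of order $\sqrt\alpha$.
3. We let the agent select a coordinate and then bet on it for about $H$ steps. This multiplies the difference of means by $H^{3/2}$, while $V^\pi$ reveals nothing.

## 5 Two Upper Estimates

The lower bound is attained by two simple procedures, neither of which uses $V^\pi$. The first is the plug-in estimator of [1], shifted upwards.

> **Algorithm 1** (finite $\mathsf X$). Replace $P$ by the empirical law of the $n$ seeds, and let $\widehat V$ be the optimal value function of the resulting MDP. Return $\widehat V(x_0)+\sqrt{6H^3\log(SA)/n}$.

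The second is sparse sampling [13] with shared seeds and geometrically decreasing batches.

> **Algorithm 2** (any $\mathsf X$). Put $\bar n=n/(2H)$ and $n_j=\lfloor\bar n\gamma^{j/2}\rfloor$ for $j\ge0$. Let $J$ be the first index with $n_J=0$. Give each stage $j<J$ its own seeds $\xi_{j,1},\dots,\xi_{j,n_j}$. Set $\widehat V_J\equiv H$ and
> $$\widehat V_j(x)=\max_a\Big\{r^a(x)+\frac{\gamma}{n_j}\sum_{i=1}^{n_j}\widehat V_{j+1}\big(\psi(x,a,\xi_{j,i})\big)\Big\}.$$
> Return $\widehat V_0(x_0)$.

Since $1-\sqrt\gamma\ge1/(2H)$, Algorithm 2 uses at most $n$ seeds.

## 6 Theoretical Results

Put $\Lambda=\min\{\log(SA),\,H\log A\}$. We use two assumptions, in which $C$ is a sufficiently large absolute constant.

**A1.** $\gamma\in[1/2,1)$, $A\ge2$ and $24H\le S\le\infty$.

**A2.** $n\ge H\Lambda$ and $\log\Lambda\ge C(\log\log n)^2$.

At $n=H\Lambda$, the rate below equals the trivial bias $H$. For large $\Lambda$, the second condition in A2 allows every $n\le\Lambda^{\log\Lambda}$, and more.

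**Theorem 6.1.** *Under A1, for all $n\ge1$ and $\kappa\ge0$,*
$$\mathfrak b_n(\kappa)\le 9\sqrt{H^3\Lambda/n}.$$
*Under A1 and A2, for all $0\le\kappa\le n^{\log n}$,*
$$\mathfrak b_n(\kappa)\ge c\sqrt{H^3\Lambda/n},$$
*where $c>0$ is absolute. The lower bound holds on an instance with finitely many states and seeds.*

*Proof.* See Section A.2. ∎

Comparison with (2) shows how far the guarantee of UVIP can be improved. Enlarging its factor $\kappa\lesssim H$ to any polynomial in $n$ does not help. The hard instance is finite, so it satisfies the assumptions of [2, Theorem 6.1] with the discrete metric.

Two actions already suffice.

**Corollary 6.1.** *Let $A=2$ and $S\ge2^H$, with $H$ sufficiently large. Then $\mathfrak b_n(\kappa)\asymp H^2/\sqrt n$ for $H^2\le n\le H^{\log H}$ and $0\le\kappa\le n^{\log n}$.*

*Proof.* Here $\Lambda=H\log2$ and $\log\log n\le2\log\log H$, so A1 and A2 hold. ∎

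**The largest of $K$ dependent means.** For a law $P$ on $\{-1,1\}^K$, put $m(P)=\max_a\mathsf E_P\,\xi_a$, where $\xi_a$ now denotes the $a$-th coordinate of one seed. The next theorem is the core of the lower bound.

**Theorem 6.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n\ge3$, $\log K\le n$ and $\log\log K\ge C_0(\log\log n)^2$. Then there are a number $\tau$ with*
$$c_0\sqrt{\log K/n}\le\tau\le\tfrac14\sqrt{\log K/n}$$
*and finitely supported priors $\Pi_0,\Pi_1$ satisfying (3), such that $0\le m\le4\tau$ on both supports and*
$$\Pi_0(m>\tau)\le e^{-2\log^2n},\qquad \Pi_1(m<3\tau)\le e^{-2\log^2n}.$$
*Consequently, over all estimators $U$ based on $n$ observations,*
$$\inf_U\sup_P|\mathsf E_PU-m(P)|\asymp\sqrt{\log K/n}.$$

*Proof.* See Section A.1. ∎

**Scope of the lower bound.** Stratified, antithetic or quasi-random seeds do not avoid the bound.

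**Proposition 6.1.** *Suppose instead that the seed is uniform on a known finite set and that $\psi$ is unknown. Let the estimator choose $n$ seeds adaptively and read the whole map $\psi(\cdot,\cdot,\xi)$ for each of them. If (1) is required for every $\psi$, the lower bound of Theorem 6.1 still holds.*

For sample sizes beyond A2, Sherstov's theorem gives nearly the same exponent.

**Proposition 6.2.** *For every $\delta>0$ there is $\Lambda_\delta$ such that, under A1 with $S=\infty$ and $H\log A\ge\Lambda_\delta$, we have $\mathfrak b_n(0)\ge n^{-1/2-\delta}$ for all sufficiently large $n$. The hard instances have polynomially many states in $n$.*

Finally, common random numbers are essential. Without them, a Jackson kernel argument squares the rate $H^2\sqrt{\log A/n}$.

**Proposition 6.3.** *Assume A1 and let $\mathsf X$ be finite. There is an estimator $U$ such that*
$$0\le\mathsf E\,U-V^\star(x_0)\le600\,H^4\log A/n$$
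*for every $P$ under which the successors $\psi(x,a,\xi)$, $(x,a)\in\mathsf X\times\mathsf A$, are independent.*

The three propositions are proved in Section A.3. Proposition 6.3 makes no claim about the variance.

## 7 Conclusion and Future Work

When seeds are shared, the least bias of an upper estimate of $V^\star$ has the order of its statistical error. In particular, neither a better martingale nor a jackknife or bootstrap correction can remove the square root in the guarantee of UVIP.

The constants in our lower bound are far from practical, and the exact order outside A2 remains open. It would be interesting to know whether Theorem 6.2 holds for $K$ polynomial in $n$. Estimators that use an unbounded random number of seeds are not covered.

## A Proof of the Main Results

A *system* consists of a finite alphabet $\Sigma$, a finite set $I$ of positions, two laws $\Pi_0,\Pi_1$ on $\Sigma^I$, and a nonempty family of *patterns*. Each pattern $W$ is a set of $w$ pairs $(i,s)\in I\times\Sigma$ with distinct positions. For $x\in\Sigma^I$, put $\Gamma(x)=\{(i,x_i):i\in I\}$ and define the *score*
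$$\phi(x)=\max_W|W\cap\Gamma(x)|/w.$$
The system has *type* $(N,D,w,\varepsilon,p)$, where $N$ and $D$ are positive reals, if:

- $|I|\le N$ and $|\Sigma|\le N$;
- $\Pi_0$ and $\Pi_1$ have the same marginal on every set of fewer than $D$ positions;
- $\Pi_0(\phi>\varepsilon)\le p$ and $\Pi_1(\phi<1-\varepsilon)\le p$.

**Coding a system.** Let $q\ge128$ be a power of two and $t$ a positive integer with $|\Sigma|\le q^{4t}$. Put $\ell=16qt$, and let $\mathbb F$ be the field with $q^2$ elements. Lemma A.2 below gives a linear map $G:\mathbb F^{2t}\times\mathbb F^{2t}\to\mathbb F^\ell$ such that:

- (a) the images of distinct inputs agree in fewer than $16t=\ell/q$ coordinates;
- (b) for fixed $s$ and uniform $\rho$, any $t$ coordinates of $G(s,\rho)$ are independent and uniform.

Regard $\Sigma$ as a subset of $\mathbb F^{2t}$. Replace each symbol $x_i$ by the *block* $G(x_i,\rho_i)$, with independent uniform $\rho_i$. This is coset coding [18], and it gives a string $\tilde x\in\mathbb F^{I\times[\ell]}$.

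A *coded pattern* is obtained from a pattern by replacing each pair $(i,s)$ with the $\ell$ pairs $((i,j),G(s,\rho)_j)$, $j\in[\ell]$. Here $\rho$ is arbitrary and may depend on the pair. By (a), the score for the family of all coded patterns satisfies
$$\phi(x)\le\tilde\phi(\tilde x)\le\phi(x)+1/q. \tag{4}$$

The two laws of $\tilde x$ agree on every set of fewer than $Dt$ positions. Indeed, such a set meets fewer than $D$ blocks in $t$ or more positions. By (b), its restriction to the other blocks is uniform and independent of everything else.

The following proposition brings $D$ closer to $N$ while barely changing the score.

**Proposition A.1.** *There is an absolute constant $\lambda_*\ge e^{240}$ with the following property. Let $N\ge\lambda\ge\lambda_*$ and $B=\lambda^{1/15}$. Let $q$ be the power of two in $[\log\lambda,2\log\lambda)$, let $t\ge\log(N+3)$ be an integer, and put $\ell=16qt$. If a system of type $(N,N/\lambda,w,\varepsilon,p)$ exists, then so does one of type*
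$$(N',\,N'/\lambda',\,w\ell,\,\varepsilon+2/q,\,p+e^{-t}),\qquad N'=N\ell B^4,\quad\lambda'=\lambda/B.$$

*Proof.* Choose $\lambda_*$ so that $B\ge33q^3$ for all $\lambda\ge\lambda_*$. Put
$$D=N/\lambda,\qquad D'=N'/\lambda'=N\ell B^{-10},$$
$$d=\lceil B^6\rceil,\qquad T=q^4d^2,\qquad M=32q^2B^3N\ell,\qquad L=\lceil qM\rceil.$$
From $B^6\le d\le2B^6$ and $N\ge B^{15}$ we get
$$Dtd\ge D',\qquad \frac M{4T}\ge D'\ge16t,\qquad N\ell\le L\le N'. \tag{5}$$

*Step 1: intensities.* Code the system. Call the elements of $\mathcal V=(I\times[\ell])\times\mathbb F$ *items*. An item is *true* if it lies in $\Gamma(\tilde x)$, and *false* otherwise.

Lemma A.3 below, with $Q=q^4$, gives laws $\mu_0,\mu_1$ on $[0,T]$ whose moments agree up to order $d$. Their means are at most $2\sqrt d$, and
$$\mu_0(\{0\})\ge1-7q^{-4},\qquad\mu_1([1,T])=1.$$
Given $\tilde x$, draw independent variables $Z_v$, with law $\mu_1$ for true items and $\mu_0$ for false ones. Write $\mathsf E_0,\mathsf E_1$ for expectations when $x\sim\Pi_0,\Pi_1$.

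A monomial in $Z$ of degree less than $D'$ has fewer than $Dt$ variables with exponent above $d$. Its conditional mean given $\tilde x$ therefore depends on fewer than $Dt$ positions. Hence
$$\mathsf E_0\,g(Z)=\mathsf E_1\,g(Z)\quad\text{for every polynomial }g\text{ with }\deg g<D'. \tag{6}$$
The sum $|Z|=\sum_vZ_v$ has conditional mean at most $2\sqrt d\,N\ell q^2\le M/8$. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathsf E_i\,e^{|Z|/T}\le e^{M/(4T)},\qquad i=0,1. \tag{7}$$
In particular, $|Z|>M$ has probability at most $e^{-16t}$.

*Step 2: a list.* The new alphabet is $\mathcal V\cup\{*\}$, which has at most $N'$ elements. The new positions are $[L]$. If $|Z|\le M$, draw $Y_1,\dots,Y_L$ independently, each equal to $v$ with probability $Z_v/M$ and to $*$ with the remaining probability. If $|Z|>M$, set all $Y_j=*$. Let $\Pi_0',\Pi_1'$ be the two laws of $Y$.

Let $\mathcal J$ be the span of the functions of fewer than $D'$ positions. Take $f\in\mathcal J$ with $\|f\|\le1$. For $z$ in the simplex $\{z\ge0,\ |z|\le M\}$, let $g(z)$ be the mean of $f$ when the list is sampled with intensities $z$. Then $g$ is a polynomial of degree less than $D'$, and $|g|\le1$ on the simplex.

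By the extremal property of Chebyshev polynomials [8], a polynomial of degree $k$ bounded by one on $[0,1]$ has modulus at most $(4y)^k$ at $y>1$. Apply this along the ray through $Z$, with $y=|Z|/M>1$. Using $4y\le e^{2y}$ and (5),
$$\max\{1,|g(Z)|\}\le e^{2yD'}\le e^{|Z|/(2T)}\le e^{|Z|/T-M/(2T)}.$$
By (7), it follows that
$$|\Pi_i'(f)-\mathsf E_i\,g(Z)|\le2e^{-M/(4T)}\le2e^{-16t}.$$
So, by (6), the functional $\Pi_1'-\Pi_0'$ has norm at most $4e^{-16t}$ on $\mathcal J$.

The Hahn–Banach theorem gives a signed measure $\nu$, of total variation at most $4e^{-16t}$, that agrees with $\Pi_1'-\Pi_0'$ on $\mathcal J$. Since $1\in\mathcal J$, its parts $\nu^+$ and $\nu^-$ have the same mass $\eta\le2e^{-16t}$. The laws of the new system are
$$\Pi_0''=\frac{\Pi_0'+\nu^+}{1+\eta},\qquad\Pi_1''=\frac{\Pi_1'+\nu^-}{1+\eta}.$$
They agree exactly on $\mathcal J$, as required.

*Step 3: patterns.* For each coded pattern $\{v_1,\dots,v_{w\ell}\}$ and all distinct $j_1,\dots,j_{w\ell}\in[L]$, include the pattern $\{(j_1,v_1),\dots,(j_{w\ell},v_{w\ell})\}$. The score of $Y$ is then the largest fraction of the items of one coded pattern that occur in the list.

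Each block has $\ell q^2$ items, of which $\ell$ are true. An item can occur only if $Z_v>0$. So the probability that at least $16t$ false items of a given block occur is at most
$$\binom{\ell q^2}{16t}(7q^{-4})^{16t}\le(7e/q)^{16t}.$$
When $|Z|\le M$, a given set of $16t$ true items is entirely missed with probability at most $e^{-16tL/M}\le e^{-16tq}$. So the probability that at least $16t$ true items of the block are missed is then at most
$$\binom{\ell}{16t}e^{-16tq}\le(qe^{1-q})^{16t}.$$
These two bounds sum to less than $e^{-16t}$.

A coded pattern involves only $w$ blocks. Therefore, outside an event of probability $(N+1)e^{-16t}$, the score of $Y$ differs from $\tilde\phi(\tilde x)$ by at most $16t/\ell=1/q$. Together with (4), this gives the error $\varepsilon+2/q$. After the correction by $\nu$, the failure probability is at most $p+(N+3)e^{-16t}\le p+e^{-t}$. ∎

### A.1 Proof of Theorem 6.2

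Put $k=\log K$. Since $\log\log3>0$, taking $C_0$ large makes both $k$ and $n\ge k$ as large as needed.

*Iteration.* Put
$$\lambda_0=\lambda_*(200n/k)^{1/5},\qquad\lambda_{j+1}=\lambda_j^{14/15},\qquad t=\lceil3\log^2n\rceil,$$
and let $J$ be the first index with $\lambda_J<\lambda_*$. Start with one position, the alphabet $\{0,1\}$, the laws $\delta_0,\delta_1$, and the single pattern asking for the symbol 1. This system has type $(\lambda_0,1,1,0,0)$.

Let $N_j,w_j,q_j$ be the parameters prescribed by repeated use of Proposition A.1, with $N_0=\lambda_0$ and $w_0=1$. The quantity $(N_j/w_j)\lambda_j^4$ does not change, so $N_J/w_J=\lambda_0^5/\lambda_J^4$. As $1\le\lambda_J<\lambda_*$,
$$\frac{200n}{k}\le\frac{N_J}{w_J\lambda_J}\le\frac{N_J}{w_J}\le\frac{200\lambda_*^5n}{k}. \tag{8}$$

We have $J\lesssim\log\log n$, and each step multiplies the width by $16q_jt\lesssim\log^3n$. Thus $\log(40w_Jt)\lesssim(\log\log n)^2$. For large $C_0$, this gives
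$$40w_Jt\le k. \tag{9}$$
By (8) and (9), $N_j\le N_J\le200\lambda_*^5n$. Hence $t\ge\log(N_j+3)$, and all $J$ applications of the proposition are valid.

The final failure probability is at most $Je^{-t}\le e^{-2\log^2n}$. The final error is at most
$$\sum_{j<J}\frac2{\log\lambda_j}\le\frac{30}{\log\lambda_*}\le\frac18.$$

*A last coding.* Code the resulting system with $q=128$ and $t'=\lfloor k/(40w_J)\rfloor$, and write $\ell'=16qt'$. By (9), $t'\ge t$ and $t'\ge k/(80w_J)$. The coded system has three properties.

- By (4), its error is at most $1/4$.
- Its marginals agree on sets of fewer than $N_Jt'/\lambda_J$ positions. By (8), this number exceeds $2n$.
- A coded pattern is specified by $w_J$ triples $(i,s,\rho)$. So there are at most $(N_J\,128^{8t'})^{w_J}\le e^{40w_Jt'}\le K$ coded patterns.

List the coded patterns as $W_1,\dots,W_K$, with repetitions if necessary. In the Euclidean space indexed by the items, put
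$$\mathbf u_a=\frac{\mathbf 1_{W_a}}{\sqrt{w_J\ell'}},\qquad\theta=\frac{\mathbf 1_{\Gamma(\tilde x)}}{\sqrt{N_J\ell'}}.$$
Then $|\mathbf u_a|_2=1$, $|\theta|_2\le1$, and
$$\max_a\langle\mathbf u_a,\theta\rangle=\sqrt{w_J/N_J}\;\tilde\phi(\tilde x).$$
The two laws of $\theta$ have the same moments up to order $2n$.

*From vectors to seeds.* For $|\theta|_2\le1$, let $g$ be a random vector whose density with respect to the standard Gaussian law is
$$\tfrac12(1+\langle g,\theta\rangle)^2+\tfrac12(1-|\theta|_2^2).$$
This function is nonnegative and has Gaussian mean one. Let $P_\theta$ be the law of $\xi=(\operatorname{sign}\langle\mathbf u_a,g\rangle)_{a\in[K]}$. The part of the density that is odd in $g$ equals $\langle g,\theta\rangle$, so
$$\mathsf E_{P_\theta}\,\xi_a=\sqrt{2/\pi}\,\langle\mathbf u_a,\theta\rangle. \tag{10}$$

Every probability under $P_\theta^{\otimes n}$ is a polynomial in $\theta$ of degree at most $2n$. The two induced priors on $P_\theta$ therefore satisfy (3). With $\tau=\frac14\sqrt{2w_J/(\pi N_J)}$, we have $m(P_\theta)=4\tau\tilde\phi(\tilde x)$. This gives the claims about $m$, and (8) gives the bounds on $\tau$.

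*The bias.* The prior means of $m$ differ by at least $2\tau-6\tau e^{-2\log^2n}\ge\tau$. By (3), the prior means of $\mathsf E_PU$ coincide. So every estimator has absolute bias at least $\tau/2$ at some $P$. Conversely, by Hoeffding's lemma the largest sample mean has bias in $[0,\sqrt{2\log K/n}]$. ∎

### A.2 Proof of Theorem 6.1

**Lemma A.1.** *Let $H\ge2$, $A\ge2$, $R=\lceil\sqrt H\rceil$ and $0\le\vartheta\le H^{-1/2}$. For an integer $h\ge0$, put $K=A^h(A-1)$. There is an instance with $\Xi=\{-1,1\}^K$ and at most $A^h(2R+2)$ states such that:*

1. *$V^\pi$ does not depend on $P$, and $V^\pi(x_0)=H/2$;*
2. *if $m(P)\le\vartheta$, then $V^\star=V^\pi$;*
3. *if $\vartheta<m(P)\le2H^{-1/2}$, then $V^\star(x_0)\ge H/2+2^{-10}\gamma^hH^{3/2}(m(P)-\vartheta)$.*

*Proof.* The actions are $0,\dots,A-1$. The states are the words of length less than $h$ over the actions, together with the pairs $(\mathbf a,y)$, where $\mathbf a$ is a word of length $h$ and $y\in\{-R,\dots,R\}$. We identify $\mathbf a$ with $(\mathbf a,0)$, and $x_0$ is the empty word. The coordinates of the seed are indexed by the pairs $(\mathbf a,a)$ with $a\ne0$.

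At a word of length less than $h$, the chosen action is appended. At $(\mathbf a,y)$ with $|y|<R$, an action $a\ne0$ is a *move* and leads to $(\mathbf a,y+\xi_{\mathbf a,a})$. In all other cases the state stays fixed. The policy $\pi$ always plays 0.

Put $\sigma=H/(4R)$, so that $\sqrt H/8\le\sigma\le\sqrt H/4$. Define $v(\mathbf a,y)=H/2+\sigma y$, and $v=H/2$ on shorter words. The reward in state $x$ is $(1-\gamma)v(x)\in[1/4,3/4]$. For a move it is reduced by $\gamma\sigma\vartheta\le1/4$. Then
$$r^a(x)+\gamma\mathrm P^av(x)-v(x)=\begin{cases}\gamma\sigma(\mathsf E\,\xi_{\mathbf a,a}-\vartheta)&\text{for a move},\\0&\text{otherwise.}\end{cases} \tag{11}$$
Hence $V^\pi=v$. If $m(P)\le\vartheta$, then $v$ also solves the optimality equation. This proves 1 and 2.

For 3, let $(\mathbf a,a)$ attain $m(P)$. Consider the policy that spells $\mathbf a$ and then always plays $a$. By telescoping, its value at $x_0$ exceeds $H/2$ by the expected discounted sum of the terms (11), which are nonnegative along its trajectory.

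Over $t_0=\lfloor H/16\rfloor$ steps, the unstopped walk $y$ has drift at most $R/8$. By Kolmogorov's inequality, its centred part reaches $R/2$ in modulus with probability at most $4t_0/R^2\le1/4$. So with probability at least $3/4$, the policy makes at least $t_0+1\ge H/16$ moves.

Since $\gamma^{t_0+1}\ge\gamma^H\ge1/4$, each of the first $t_0+1$ moves contributes at least $\gamma^h\sigma(m(P)-\vartheta)/4$. The claim follows from $\frac34\cdot\frac1{16}\cdot\frac14\cdot\frac18\ge2^{-10}$. ∎

**The lower bound.** By A2, $n\ge3$, and $\Lambda$ is as large as needed once $C$ is large. Let $h\ge0$ be the largest integer with $h+1\le H$ and $A^h\le\sqrt S$. By A1, $2R+2\le\sqrt{24H}\le\sqrt S$. So the instance of Lemma A.1 has at most $S$ states.

By maximality of $h$, either $h+1\ge H/2$ or $A^{h+1}>\sqrt S$. In both cases $(h+1)\log A\ge\Lambda/3$. It follows that
$$\Lambda/4\le\log K\le\Lambda.$$
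Thus Theorem 6.2 applies, and $4\tau\le\sqrt{\Lambda/n}\le H^{-1/2}$. Take $\vartheta=2\tau$, and put $p=e^{-2\log^2n}$ and $\Delta=2^{-12}H^{3/2}\tau$.

Let $U$ satisfy (1). Its input $V^\pi$ is the same for all $P$. By (3), the average of $\mathsf E_PU$ is therefore the same under both priors. Lemma A.1 and $\gamma^h\ge1/4$ bound this average from below under $\Pi_1$ and from above under $\Pi_0$:
$$H/2+(1-p)\Delta\le H/2+b+p(1+\kappa)H.$$
Here $p(1+\kappa)\le2e^{-\log^2n}$, while $\Delta\gtrsim H/\sqrt n$. As $n$ is large, $b\ge\Delta/2\gtrsim\sqrt{H^3\Lambda/n}$.

**The upper bound.** For $s>0$, put $\Phi_s(v)=s^{-1}\log(1+sv)$. A quadratic correction of $V^\star$ plays a similar role in [14]. The function $\Phi_s(v)$ increases in $v$, decreases in $s$, and lies in $[0,v]$. By its definition,
$$\mathsf E\exp\{s\Phi_s(V^\star(Y^{x,a}))\}=\exp\{s\Phi_s(\mathrm P^aV^\star(x))\}. \tag{12}$$
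The function $\chi(v)=v-\Phi_s(v)$ satisfies $0\le\chi'(v)\le sv$. For $r\in[0,1]$ and $v\in[0,H]$, we have $r+\gamma v\le\min\{H,v+1\}$. Hence
$$r+\gamma\Phi_s(v)-\Phi_s(r+\gamma v)=\chi(r+\gamma v)-\chi(v)+\chi(v)/H\le\tfrac32sH.$$
Taking $v=\mathrm P^aV^\star(x)$ gives
$$r^a(x)+\gamma\Phi_s(\mathrm P^aV^\star(x))\le\Phi_s(V^\star(x))+\tfrac32sH. \tag{13}$$

*Algorithm 1.* Let $\widehat{\mathrm P}^a$ be the empirical kernel, and put
$$\eta=\max_{x,a}\big\{\widehat{\mathrm P}^a(\Phi_s\circ V^\star)(x)-\Phi_s(\mathrm P^aV^\star(x))\big\}.$$
By (12), $\mathsf Ee^{sn\eta}\le SA$, so $\mathsf E\eta\le\log(SA)/(sn)$. By (13), the empirical Bellman operator maps $\Phi_s\circ V^\star$ below $\Phi_s\circ V^\star+\frac32sH+\gamma\eta$. Iterating the operator gives
$$\widehat V\le V^\star+H\big(\tfrac32sH+\gamma\eta\big).$$
Take expectations and optimize over $s$. With $\varepsilon=\sqrt{6H^3\log(SA)/n}$, we get $\mathsf E\widehat V\le V^\star+\varepsilon$.

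Now apply this bound to the one-action MDP that follows an optimal policy and has rewards $1-r$. Its value is $H-V^\star$, and its empirical value is at least $H-\widehat V$. Hence $\mathsf E\widehat V\ge V^\star-\varepsilon$. So Algorithm 1 is a $(0,2\varepsilon)$-upper estimate.

*Algorithm 2.* The seeds of stage $j$ are independent of $\widehat V_{j+1}$. Jensen's inequality and backward induction give $\mathsf E\widehat V_j\ge V^\star$.

For the other direction, fix $\beta>0$. Put $\mathcal E(X)=\beta^{-1}\log\mathsf Ee^{\beta X}$ and $s_j=\beta/n_j$, so that $s_j$ is nondecreasing in $j$. Define
$$\varepsilon_J=H,\qquad\varepsilon_j=\gamma\varepsilon_{j+1}+\frac{\log A}\beta+\frac32s_jH.$$
We claim that $\mathcal E(\widehat V_j(x))\le\Phi_{s_j}(V^\star(x))+\varepsilon_j$ for all $j<J$ and all $x$.

By backward induction, $\mathcal E(\widehat V_{j+1}(y))\le\Phi_{s_j}(V^\star(y))+\varepsilon_{j+1}$ for every $y$; this is trivial when $j+1=J$. Let $Y_i=\psi(x,a,\xi_{j,i})$. Hölder's inequality conditionally on the $Y_i$, followed by (12), gives
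$$\mathsf E\exp\Big\{\frac\beta{n_j}\sum_i\widehat V_{j+1}(Y_i)\Big\}\le e^{\beta\varepsilon_{j+1}}\,\mathsf E\prod_ie^{s_j\Phi_{s_j}(V^\star(Y_i))}=e^{\beta\varepsilon_{j+1}+\beta\Phi_{s_j}(\mathrm P^aV^\star(x))}.$$
The claim now follows from (13) and the two inequalities
$$\mathcal E(\gamma X)\le\gamma\mathcal E(X),\qquad\mathcal E(\max_aX_a)\le\max_a\mathcal E(X_a)+\beta^{-1}\log A.$$

For $j<J$ we have $n_j\ge\bar n\gamma^{j/2}/2$, so $\sum_{j<J}\gamma^j/n_j\le4H/\bar n$. Also $\gamma^J\le\min\{1,\bar n^{-2}\}\le\bar n^{-1/2}$. Therefore
$$\mathsf E\widehat V_0(x_0)-V^\star(x_0)\le\varepsilon_0\le\frac{H\log A}\beta+\frac{6\beta H^2}{\bar n}+\frac H{\sqrt{\bar n}}.$$
For the best $\beta$, the right side is at most $9H^2\sqrt{\log A/n}$. The better of the two algorithms gives the stated bound. ∎

### A.3 Proofs of Propositions 6.1–6.3

*Proof of Proposition 6.1.* Take the instance and priors from the lower bound in Section A.2. Draw $P$ from a prior, and then draw a table $\xi^{(1)},\dots,\xi^{(L)}$ independently from $P$. Let the new seed $i$ be uniform on $[L]$, and let the new simulator be $\psi(x,a,\xi^{(i)})$.

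Given $P$, the distinct entries opened by the estimator form an i.i.d. sample from $P$, however they are chosen. By (3), its output has the same law under both priors.

The true MDP corresponds to the empirical law $\widehat P$ of the table. For large $L$, we have $|m(\widehat P)-m(P)|\le\tau/2$ with probability at least $1-p$. So, up to probability $2p$, we have $m(\widehat P)\le\vartheta$ under $\Pi_0$, and $\vartheta+\tau/2\le m(\widehat P)\le2H^{-1/2}$ under $\Pi_1$. The earlier calculation applies with $2p$ and $\Delta/2$ in place of $p$ and $\Delta$. ∎

*Proof of Proposition 6.2.* Fix $\eta\in(0,1)$. By [22, Theorem 1.1], there are constants $w$ and $c_\eta>0$ with the following property. For every large $N$, some DNF $f:\{-1,1\}^N\to\{0,1\}$ of width at most $w$ cannot be approximated pointwise within $1/3$ by a polynomial of degree less than $c_\eta N^{1-\eta}$.

By splitting terms, we may assume that each has exactly $w\ge2$ literals on distinct variables. There are at most $(2N)^w$ terms. Take $N=\lceil(3n/c_\eta)^{1/(1-\eta)}\rceil$.

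For each term, let $\mathbf u$ be its vector of signs divided by $\sqrt w$. For $z\in\{-1,1\}^N$, put $\theta=z/\sqrt N$ and use the law $P_\theta$ of Section A.1. Let $\alpha=\sqrt{2/(\pi wN)}$. By (10), a satisfied term gives a coordinate with mean $\alpha w$. Every other term gives mean at most $\vartheta=\alpha(w-2)$.

For large $n$, apply Lemma A.1 with this $\vartheta$ and $h=\lceil w\log_A(2N)\rceil$. Assign one term to each word of length $h$, using every term at least once. Let all moves at that word use the coordinate of that term.

By (11), an unsatisfied word has optimal value $H/2$. All satisfied words have one common optimal value, which does not depend on $z$. Therefore $V^\star(x_0)=H/2+\Delta f(z)$ for a number $\Delta$ independent of $z$. Since $\gamma\ge4^{-1/H}$,
$$\Delta\ge2^{-9}\gamma^h\alpha\ge c'N^{-1/2-2w/(H\log A)},$$
where $c'>0$ does not depend on $n$.

Suppose $U$ is a $(0,b)$-upper estimate with $b\le2\Delta/3$. Then $(\mathsf EU-H/2)/\Delta-1/3$ approximates $f$ within $1/3$. It is a polynomial in $z$ of degree at most $2n<c_\eta N^{1-\eta}$, a contradiction. Hence $\mathfrak b_n(0)\ge2\Delta/3$. Choosing first $\eta$ small and then $\Lambda_\delta$ large completes the proof. ∎

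*Proof of Proposition 6.3.* Put $s=\lceil2H\log A\rceil$, so that $2\le s\le3H\log A$. For an integer $\nu\ge1$, let $\mathcal K_\nu$ be the density on $[-\pi,\pi]$ proportional to
$$\big(\sin(\nu\zeta/2)/\sin(\zeta/2)\big)^{2s}.$$
This generalized Jackson kernel [8] is an even trigonometric polynomial of degree $s(\nu-1)$. The ratio in brackets is at least $2\nu/\pi$ for $|\zeta|\le\pi/\nu$, and its modulus never exceeds $\pi/|\zeta|$. Splitting the integral at $\pi/\nu$ gives
$$\mathsf E|\zeta|^s\le(\pi/\nu)^s\big(1+(\pi/2)^{2s}\big),\qquad\text{so}\qquad\|\zeta\|_{L^s}\le11/\nu.$$

Put $\bar\nu=n/(4Hs)$ and $\nu_j=\lceil\bar\nu\gamma^{j/4}\rceil$. Then $\sum_js(\nu_j-1)\le n$. Define an auxiliary random recursion, starting from $\widetilde V_J=0$. For each $j<J$, $x$ and $a$, draw an independent $\zeta\sim\mathcal K_{\nu_j}$ and set
$$p=\mathrm P^a\widetilde V_{j+1}(x)/H,\qquad\alpha=\arccos(2p-1),\qquad\omega_{j,x,a}=\arccos\cos(\alpha+\zeta),$$
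$$\widetilde V_j(x)=\max_a\{r^a(x)+\gamma H(1+\cos\omega_{j,x,a})/2\}\in[0,H].$$
Since $|(1+\cos\omega_{j,x,a})/2-p|\le|\zeta|/2$, the errors $\varepsilon_j=\max_x\|\widetilde V_j(x)-V^\star(x)\|_{L^s}$ satisfy
$$\varepsilon_j\le A^{1/s}\gamma(\varepsilon_{j+1}+6H/\nu_j)\le\sqrt\gamma\,(\varepsilon_{j+1}+6H/\nu_j).$$
Thus $\varepsilon_0\le\gamma^{J/2}H+24H^2/\bar\nu\le300H^4\log A/n$ for large $J$.

Given the angles of stage $j+1$, the angle $\omega_{j,x,a}$ has density $\mathcal K_{\nu_j}(\omega-\alpha)+\mathcal K_{\nu_j}(\omega+\alpha)$ on $[0,\pi]$. This expression is even in $\alpha$, so it is a polynomial in $p$ of degree at most $s(\nu_j-1)$. Moreover, $p$ is linear in the row $\mathrm P^a(\cdot|x)$.

The joint density of all the angles is therefore a polynomial in the transition probabilities, of degree at most $n$ in each row. The same holds for $\mathsf E\widetilde V_0(x_0)$, because $\widetilde V_0(x_0)$ is a fixed function of the angles.

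When the successors are independent, each monomial of this polynomial is the mean of a product of indicators $\mathbf 1\{\psi(x,a,\xi_i)=y\}$, with distinct $i\in[n]$ inside each row. So $\mathsf E\widetilde V_0(x_0)$ has an unbiased estimator. Adding $300H^4\log A/n$ to it gives $U$. ∎

### A.4 Auxiliary results

**Lemma A.2.** *Let $q\ge128$ be a power of two, $t$ a positive integer, $\ell=16qt$ and $|\mathbb F|=q^2$. A linear map $G:\mathbb F^{2t}\times\mathbb F^{2t}\to\mathbb F^\ell$ with properties (a) and (b) exists.*

*Proof.* We use the Gilbert–Varshamov argument and choose the matrix of $G$ uniformly at random. Property (a) fails only if the image of some nonzero input has $16t$ zeros. This has probability at most
$$q^{8t}\binom\ell{16t}q^{-32t}\le(e^2/q)^{8t}.$$
Property (b) fails only if some $t$ rows of the part acting on $\rho$ are linearly dependent. This has probability at most
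$$\binom\ell tq^{2t}q^{-4t}\le(16e/q)^t.$$
The two bounds sum to less than one. ∎

The last lemma uses nodes at the squares, as does Špalek's dual polynomial for OR [23].

**Lemma A.3.** *Let $d\ge1$ be an integer and $Q\ge2$. There are finitely supported laws $\mu_0,\mu_1$ on $[0,Qd^2]$ whose moments agree up to order $d$ and whose means are at most $2\sqrt d$, with $\mu_0(\{0\})\ge1-7/Q$ and $\mu_1([1,\infty))=1$.*

*Proof.* Put $c_j=\binom{2d}{d+j}/\binom{2d}d$. For a polynomial $f$ of degree less than $d$, the finite difference of order $2d$ of $j\mapsto f(j^2)$ vanishes. That is,
$$f(0)+2\sum_{j=1}^d(-1)^jc_jf(j^2)=0.$$
Take $f(y)=(g(Qy)-g(1))/(Qy-1)$, where $g$ is a polynomial of degree at most $d$. With $\omega_j=2c_j/(Qj^2-1)$, we obtain
$$g(1)-g(0)+\sum_{j=1}^d(-1)^j\omega_j\big(g(Qj^2)-g(1)\big)=0.$$
Let $\Omega=\sum_j\omega_j\le\sum_j4/(Qj^2)<7/Q$, and define
$$(1+\Omega)\mu_0=\delta_0+\sum_{j\text{ odd}}\omega_j\delta_{Qj^2}+\sum_{j\text{ even}}\omega_j\delta_1,$$
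$$(1+\Omega)\mu_1=\delta_1+\sum_{j\text{ even}}\omega_j\delta_{Qj^2}+\sum_{j\text{ odd}}\omega_j\delta_1.$$
The identity above says that $\mu_0(g)=\mu_1(g)$. Also $\mu_0(\{0\})=1/(1+\Omega)\ge1-7/Q$, and $\mu_1$ is supported in $[1,\infty)$. Finally, each mean is at most
$$1+\sum_j\omega_j(Qj^2-1)=1+2\sum_jc_j=4^d\Big/\binom{2d}d\le2\sqrt d.\qquad∎$$
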